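\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}
\setlist{noitemsep,topsep=2pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\MON}{\textup{\textsf{MON}}}
\newcommand{\POS}{\textup{\textsf{POS}}}
\newcommand{\RED}{\textup{\textsf{RED}}}
\newcommand{\myparagraph}[1]{\paragraph*{#1.}}

\begin{document}

\title{\bf The complexity of rank estimators in robust regression:\\ a classification by the score function}
\author{Claude}
\date{Autonomous unpublished manuscript}
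\maketitle

\begin{abstract}
A rank estimator minimizes a weighted sum of ordered residuals, with weights generated by a score function. For nondecreasing scores it is known to be computable in polynomial time. However, the efficient scores are non-monotone whenever the error density is not log-concave. We classify the complexity of the estimator for each fixed score function. Unless $\mathrm{P}=\mathrm{NP}$, there are exactly three classes: exact solution in polynomial time (MON), approximation within a constant factor but no approximation scheme (POS), and no constant-factor approximation (RED). Only monotone scores are in the first class, and the efficient scores of heavy-tailed distributions are in the third. For $n$ observations and a fixed number $p$ of regressors, we show that every smooth non-monotone score function admits data with $\Omega(n^{2p})$ local minima. The estimator can be found with $O(n^{2p}\log n)$ operations, and the exponent $2p$ is optimal for every such function and every $p$, unless Max-SAT with clauses of unrestricted width can be solved exponentially faster than by exhaustive search.
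\end{abstract}

\section{Introduction and statistical motivation}

\subsection{Linear regression and rank estimators}

In the regression model $y=X\beta^*+\varepsilon$ we observe $y\in\RR^n$ and a matrix $X\in\RR^{n\times p}$ with rows $x_i\T$. A candidate $\beta$ for the unknown vector $\beta^*$ has residuals $r_i^\beta\coloneqq y_i-x_i\T\beta$, which we sort as $r^\beta_{(1)}\le\dots\le r^\beta_{(n)}$. Given \emph{scores} $\alpha_1,\dots,\alpha_n$, a \emph{rank estimator} \cite{Jaeckel,HM} is a solution of
\begin{equation}\label{eq:F}
\min_{\beta\in\RR^p}F(\beta)\coloneqq\sum_{k=1}^n\alpha_k\,r^\beta_{(k)} .
\end{equation}

\v{C}ern\'y, Rada, Antoch and Hlad\'ik \cite{CRAH} gave two algorithms for this problem. If $\alpha_1\le\dots\le\alpha_n$ (their class \textsf{CCC}), then $F$ is convex and they minimize it in polynomial time. Otherwise one can use their algorithm for the general class \textsf{GEN}, which visits all $O(n^{2p})$ realizable orderings of the residuals.

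A statistician fixes one score function and applies it to many data sets. Such an objective is far more structured than a general member of \textsf{GEN}, and it may be very close to convex. So we ask \emph{for which score functions the estimator can be computed, or at least approximated, efficiently, and for which the enumeration can be avoided}.

\subsection{Three classes of score functions}

A \emph{score function} is an integrable function $\varphi\colon(0,1)\to\RR$ which, near each endpoint, is bounded or monotone. It need not be continuous, and we identify functions that agree almost everywhere. Put
\[
G(t)\coloneqq\int_t^1\varphi(u)\dd u,\qquad
h\coloneqq\inf_{0<t<1}\frac{G(t)}{\min\{t,1-t\}},\qquad
T_k\coloneqq\sum_{i>k}\alpha_i\quad(0\le k\le n).
\]
The function $\varphi$ and a vector of scores for each $n$ are fixed. The input consists of the rational data $(X,y)$ only. The following assumption is in force throughout.

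\begin{assumption}\label{ass:scores}\hfill
\begin{itemize}
\item[(a)] $T_0=0$ and $T_k\ge0$ for all $k$.
\item[(b)] $\max_k|T_k/n-G(k/n)|\to0$ as $n\to\infty$.
\item[(c)] The scores are computable in time $n^{1+o(1)}$ as fractions with a common denominator, all integers involved having $n^{o(1)}$ bits.
\item[(d)] If $\varphi$ is nondecreasing, so are the scores. If $h>0$, the ratios $T_k/(nG(k/n))$, $0<k<n$, lie between two positive constants.
\end{itemize}
\end{assumption}

\begin{remark}
Part (a) says exactly that the estimator exists for all data (Lemma~\ref{lem:integral}). With (b) it gives $G(0)=0$ and $G\ge0$. For an efficiently computable $G$ with these two properties, the assumption is met by suitable roundings of $\alpha_k=n\int_{(k-1)/n}^{k/n}\varphi$. Part (d) and the condition on $\varphi$ near the endpoints are not used in the hardness proofs.
\end{remark}

\begin{definition}
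The class \MON{} (``MONotone'') consists of the nondecreasing score functions. Any other score function belongs to \POS{} (``POSitive'') if $h>0$, and to \RED{} (``REDescending'') if $h=0$.
\end{definition}

For instance, a nonzero score function which tends to zero at an endpoint is in \RED.

\subsection{Example: Efficient scores}

Let the errors have a smooth positive density $f$ with finite Fisher information and distribution function $\Phi_f$. The asymptotically efficient score function is $\varphi=-(f'/f)\circ\Phi_f^{-1}$, see \cite{HM,Tu}. Then $G=f\circ\Phi_f^{-1}$, and $h=\inf f/\min\{\Phi_f,1-\Phi_f\}$ is the Cheeger constant of the distribution \cite{BH}. A positive $h$ forces the tails to decay at least exponentially. Thus:
\begin{itemize}
\item \MON{} corresponds to log-concave densities, and contains the sign, Wilcoxon and van der Waerden scores;
\item \POS{} contains, for example, the efficient scores of a bimodal mixture of two Gaussians;
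\item \RED{} contains the efficient scores of distributions without an exponential moment, such as Student's. For Cauchy errors $\varphi(t)=-\sin2\pi t$. It also contains the scores which discard a fraction of the extreme residuals.
\end{itemize}

\subsection{Earlier work}

Another exact method for monotone scores is given in \cite{CHR}. For non-monotone scores, Tu, Wu, Zhang and Zhou \cite{Tu} regard the global minimizer as intractable, and show instead that a statistically good stationary point can be found under a stochastic model. The observation in \cite{CRAH} that no cell can be skipped in \textsf{GEN} relies on an oracle which may assign arbitrary coefficients to each ordering. It does not apply to a fixed score function.

Hardness is known for several individual robust estimators, such as least median of squares and least trimmed squares \cite{Bernholt}. In fixed dimension there are lower bounds, based on affine degeneracy testing, for least median of squares \cite{EHM} and for linear classification \cite{MOP}. Froese et al.\ \cite{FGHS} prove $\mathrm{W}[1]$-hardness, in the dimension, of optimizing the piecewise linear functions computed by ReLU networks. There a reduction may choose all the weights, while in \eqref{eq:F} they are prescribed. We are not aware of an earlier classification of \eqref{eq:F}, or of a lower bound with exponent $2p$ for any score function. The techniques we borrow are credited where they are used.

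\subsection{Timetable}

Section~\ref{sect:geom} gives two ways of evaluating $F$. The main results follow.
\begin{itemize}
\item \textbf{Section~\ref{sect:unb}: Unbounded $p$ --- a trichotomy.} For \POS, the minimum can be approximated within some constant factor, while some smaller factor greater than $1$ is NP-hard. For \RED, every constant factor is NP-hard (Theorem~\ref{thm:tri}). Hence, unless $\mathrm P=\mathrm{NP}$, the efficient rank estimator is computable in polynomial time if and only if the error density is log-concave.
\item \textbf{Section~\ref{sect:fix}: Fixed $p$ --- the exponent is $1$ or $2p$.} Every smooth non-monotone score function can reproduce a prescribed pattern on a grid with $n^{2p-o(1)}$ points. This gives a conditional lower bound which matches the enumeration for every $p$ (Theorem~\ref{thm:fix}).
\end{itemize}

\section{Geometry of the objective function}\label{sect:geom}

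\subsection{Gaps between residuals}

The function $F$ is continuous, and it is affine on each cell of the arrangement of the hyperplanes $H_{ij}\coloneqq\{\beta\mid r_i^\beta=r_j^\beta\}$, $x_i\ne x_j$. For a given $\beta$ let $\nu(s)\coloneqq\#\{i\mid r_i^\beta\le s\}$.

\begin{lemma}\label{lem:integral}
Problem \eqref{eq:F} has a minimizer for all data if and only if Assumption~\ref{ass:scores}(a) holds. In that case
\begin{equation}\label{eq:int}
F(\beta)=\int_{\RR}T_{\nu(s)}\dd s .
\end{equation}
\end{lemma}

\begin{proof}
Summation by parts gives $F(\beta)=T_0r^\beta_{(1)}+\sum_{k=1}^{n-1}T_k\big(r^\beta_{(k+1)}-r^\beta_{(k)}\big)$. Under (a) this is \eqref{eq:int}. Then $F$ is nonnegative and piecewise linear, so it attains its infimum. If (a) fails, the expression is negative for some residual vector $v$ with at most two distinct entries, and $F$ is unbounded from below for $X=-v$, $y=0$.
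\end{proof}

\subsection{Blocks}

Any $n$ affine functions of $\beta$ are the residuals of some data. A \emph{block} is a list of affine functions together with an interval of ranks of the same length. Its \emph{value} at $\beta$ is obtained by sorting the function values, multiplying them by the scores of these ranks in order, and adding. The next lemma is immediate from \eqref{eq:F}.

\begin{lemma}\label{lem:blocks}
Take blocks whose intervals partition $\{1,\dots,n\}$. Shift each block by a constant and use the shifted functions as residuals. On the set of $\beta$ where no residual of a lower block exceeds a residual of a higher block, $F$ equals a constant plus the sum of the values of the blocks.
\end{lemma}

Our constructions repeat rows of $(X,y)$. This is inessential. Changing each $y_i$ by at most $\epsilon$ changes $F$ by at most $\epsilon\sum_k|\alpha_k|$, and all the reductions tolerate an inverse polynomial additive error.

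\section{The case of unbounded $p$}\label{sect:unb}

\subsection{The classification and the algorithms}

A \emph{$\varrho$-approximation} is a point $\beta$ with $F(\beta)\le\varrho\min F$.

\begin{theorem}\label{thm:tri}\hfill
\begin{itemize}
\item[(a)] If $\varphi\in\MON$, a minimizer can be found in polynomial time.
\item[(b)] If $\varphi\in\POS$, there are constants $\varrho_1,\varrho_2>1$ such that finding a $\varrho_1$-approximation is NP-hard, while a $\varrho_2$-approximation can be found in polynomial time.
\item[(c)] If $\varphi\in\RED$, finding a $\varrho$-approximation is NP-hard for every constant $\varrho\ge1$.
\end{itemize}
\end{theorem}

Part (a) is the \textsf{CCC} theorem of \cite{CRAH}. The algorithm in (b) uses it as a subroutine.

\begin{proof}[Proof of the algorithmic part of (b)]
Let $\widehat G$ be the least concave majorant of $G$. We claim that $\widehat G/G$ is bounded on $(0,1)$. As $G$ is continuous and positive there, only the endpoints need attention, and by symmetry only $0$. If $\varphi$ is bounded near $0$, then $G(t)\le Ct$ on $[0,1]$ for some $C$. Hence $\widehat G(t)\le Ct\le CG(t)/h$ for $t\le\frac12$. Otherwise $\varphi$ is monotone near $0$, and it tends to $-\infty$ because $G\ge0$. So $G$ is concave and increasing on some $[0,\eta]$ with $\eta\le\frac12$. The function $G(\min\{t,\eta\})+t\max G/\eta$ is then a concave majorant of $G$, and it is $O(G(t))$ on $[0,\eta]$ because $h>0$. This proves the claim.

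Let $(\widehat T_k)$ be the least concave majorant of the sequence $(T_k)$. By the claim and Assumption~\ref{ass:scores}(d), $T_k\le\widehat T_k\le\varrho_2T_k$ with a constant $\varrho_2$. The scores $\widehat T_{k-1}-\widehat T_k$ are nondecreasing, and by \eqref{eq:int} their objective satisfies $F\le\widehat F\le\varrho_2F$. Minimize $\widehat F$ by part (a).
\end{proof}

\subsection{Label Cover and random residuals}

An instance of \emph{Label Cover} is a bipartite graph with a map $\pi_e\colon[q]\to[q]$ for each edge $e=(u,v)$, where $[q]\coloneqq\{1,\dots,q\}$. A labeling $\ell$ of the vertices by $[q]$ satisfies $e$ if $\pi_e(\ell_v)=\ell_u$.

\begin{lemma}[\cite{ALMSS,Raz}]\label{lem:LC}
For every $\epsilon>0$ there is $q\ge2$ such that it is NP-hard to distinguish instances in which some labeling satisfies all edges (YES) from instances in which every labeling satisfies at most an $\epsilon$-fraction of them (NO).
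\end{lemma}

Following Arora, Babai, Stern and Sweedyk \cite{ABSS}, we turn an instance into linear equations. Let $\mathcal M$ be the affine space of families $\mu$ of vectors $\mu_w\in\RR^q$, one for each vertex $w$, such that
\begin{equation}\label{eq:M}
\sum_a\mu_w(a)=1\ \text{ for all }w,\qquad
\mu_u(b)=\sum_{a:\,\pi_e(a)=b}\mu_v(a)\ \text{ for all }e=(u,v),\ b\in[q].
\end{equation}
Negative entries are allowed. In a YES instance, the unit vectors of a satisfying labeling form a point $\mu^*\in\mathcal M$. So we may assume $\mathcal M\neq\emptyset$, and we parametrize $\mathcal M$ by $\beta\in\RR^p$ using Gaussian elimination.

We describe the data by a \emph{random residual} $\rr$, that is, a random affine function of $\mu$. It is determined by a uniformly random edge and by independent random choices from a fixed finite probability space. For a given $\mu$ let $\Phi(s)\coloneqq\Pr(\rr\le s)$.

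\begin{lemma}\label{lem:gap}
Suppose that a bounded interval $J$ and constants $\theta_{\rm yes},\theta_{\rm no}$ have the following properties.
\begin{itemize}
\item In a YES instance, at $\mu^*$, the values of $\rr$ lie in $J$ and $\int_JG(\Phi(s))\dd s\le\theta_{\rm yes}$.
\item In a NO instance, $\int_JG(\Phi(s))\dd s\ge\theta_{\rm no}$ at every $\mu\in\mathcal M$.
\end{itemize}
Then finding a $\varrho$-approximation is NP-hard whenever $\varrho\,\theta_{\rm yes}<\theta_{\rm no}$.
\end{lemma}

\begin{proof}
Since $G$ is uniformly continuous and $J$ is bounded, we can make the fixed probabilities rational while changing the integrals arbitrarily little. List the outcomes of $\rr$ with multiplicities proportional to their probabilities. This gives data with $\nu(s)=n\Phi(s)$, where $n$ is polynomially bounded and can be made larger than any given constant. By \eqref{eq:int} and Assumption~\ref{ass:scores}(a,b),
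\[
F(\beta)/n\ge\int_JG(\Phi(s))\dd s-o(1)
\]
uniformly in $\beta$, and the two sides differ by $o(1)$ if all residuals lie in $J$. So the value of $F$ at a $\varrho$-approximation distinguishes YES from NO.
\end{proof}

Choose uniformly an edge, one of its endpoints $w$ and a label $a$, and put $\xi\coloneqq\mu_w(a)$. At $\mu^*$, the variable $\xi$ equals $1$ with probability $1/q$ and $0$ otherwise.

\begin{lemma}\label{lem:xi}
Let $\epsilon=\frac12$ and $\eta\coloneqq q^{-2}$. In a NO instance, every $\mu\in\mathcal M$ satisfies
\[
\Pr(\xi\ge\eta)\ge\frac{5}{4q}\qquad\text{and}\qquad\Pr\big(\dist(\xi,\{0,1\})\ge\eta\big)\ge\frac1{4q}.
\]
\end{lemma}

\begin{proof}
The lists $L_w\coloneqq\{a\mid\mu_w(a)\ge\eta\}$ are nonempty. For an edge $e=(u,v)$, equations \eqref{eq:M} give $b$ with $\mu_u(b)\ge1/q$, and then $a\in\pi_e^{-1}(b)$ with $\mu_v(a)\ge\eta$. Thus a labeling chosen from the lists satisfies every edge whose two lists are singletons. At most half of the edges are of this kind, so $\Pr(|L_w|\ge2)\ge\frac14$. This gives the first bound.

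If all entries of $\mu_w$ are closer than $\eta$ to $\{0,1\}$, then exactly one is close to $1$, as their sum is $1$. In that case $|L_w|=1$. This gives the second bound.
\end{proof}

\subsection{Hardness for \textsf{POS}}

\begin{proof}[Proof of the hardness part of Theorem~\ref{thm:tri}(b)]
The function $G$ is not concave, so on some interval $[t',t'']$ it dips below its chord $\Lambda$. For small $\gamma>0$, the function $G(x)-\Lambda(x)+\gamma(x-t')(t''-x)$ vanishes at both ends and is negative somewhere between them. It therefore attains its minimum over $[t',t'']$ at an interior point $t$. With $\delta\coloneqq\frac12\min\{t-t',t''-t\}$ we get
\begin{equation}\label{eq:dip}
G(t+u)+G(t-u)\ge2G(t)+2\gamma u^2\qquad(0\le u\le\delta).
\end{equation}

Take $\epsilon=\frac12$ and $J=[-2,2]$. Let $\rr$ be $2\xi-1$, $1-2\xi$, $-1$ or $1$, with probabilities $\delta$, $\delta$, $t-\delta$ and $1-t-\delta$. At $\mu^*$ we have $\rr=\pm1$ and $\Phi=t$ on $[-1,1)$. So we can take $\theta_{\rm yes}=2G(t)$.

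For a general $\mu$ put $u(s)\coloneqq\delta\Pr(|2\xi-1|\le s)$. Apart from finitely many $s$, we have $\Phi(\pm s)=t\pm u(s)$ for $0<s<1$, and $\Phi(-s)=\delta-u(s)$ for $s>1$. By \eqref{eq:dip},
\[
\int_JG(\Phi(s))\dd s\ \ge\ 2G(t)+2\gamma\int_0^1u(s)^2\dd s+\int_1^2G(\delta-u(s))\dd s .
\]
In a NO instance, Lemma~\ref{lem:xi} shows that $u(s)\ge\delta/(8q)$ on $(1-2\eta,1)$, or else $\delta-u(s)\ge\delta/(8q)$ on $(1,1+2\eta)$. As $G$ has a positive minimum on $[\delta/(8q),\delta]$, one of the last two terms is at least a positive constant. So Lemma~\ref{lem:gap} applies with $\theta_{\rm no}>\theta_{\rm yes}$.
\end{proof}

\subsection{Hardness for \textsf{RED}}

When $G(t)/t$ is small, a few large residuals are cheap compared with many moderate ones. We exploit this with a real-valued version of the biased long code; compare \cite{DS,GRSW}. The quotient may become small arbitrarily slowly, so we need an estimate whose constant does not depend on the bias.

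\begin{lemma}\label{lem:anti}
Let $0<t\le\frac12$, $\kappa>0$ and $w\in\RR^q$, and let $f_1,\dots,f_q$ be independent Bernoulli$(t)$ variables. Put
\[
Z\coloneqq\frac1{\kappa t}\sum_aw_af_a,\qquad L\coloneqq\{a\mid|w_a|>\kappa t\}.
\]
If $|L|\ge1/t$ or $\big|\sum_{a\notin L}w_a\big|\ge\kappa$, then $\Pr(|Z|\ge\frac12)\ge\frac1{50}$.
\end{lemma}

\begin{proof}
Rescale $w$ and $\kappa$ so that $\kappa t=1$. We use $(1-t)^{1/t}\ge\frac14$.

Let $|L|\ge1/t$. Choose $k=\lceil1/(2t)\rceil\le1/t$ indices in $L$ whose entries have the same sign. Let $Z'$ be their contribution to $Z$, and let $Z''\coloneqq Z-Z'$. Then $\Pr(Z'=0)\ge\frac14$ and $\Pr(|Z'|>1)\ge1-e^{-1/2}>\frac14$. Condition on $Z''$. If $|Z''|\ge\frac12$, the first event implies $|Z|\ge\frac12$. Otherwise the second one does.

Let $|L|<1/t$, and put $Y\coloneqq\sum_{a\notin L}w_af_a$. Its mean $m$ satisfies $|m|\ge1$; denote its variance by $\sigma^2$. The centered summands are bounded by $1$, so $|\EE(Y-m)^3|\le\sigma^2$ and $\EE(Y-m)^4\le3\sigma^4+\sigma^2$. Hence
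\[
\EE Y^4\le m^4+11m^2\sigma^2+3\sigma^4\le6(\EE Y^2)^2 .
\]
Since $\EE Y^2\ge1$, the Paley--Zygmund inequality gives $\Pr(|Y|\ge\frac12)\ge\frac9{16}\cdot\frac16$. Independently of $Y$, all $f_a$ with $a\in L$ vanish with probability at least $\frac14$. The product of the two bounds exceeds $\frac1{50}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tri}(c)]
Changing the sign of $\rr$ has the same effect as replacing $G(t)$ by $G(1-t)$. We use this symmetry in both cases below.

\emph{Case I: $G$ has a zero in $(0,1)$.} As $G\not\equiv0$, some component of $\{G>0\}$ has an endpoint $t\in(0,1)$, say its left endpoint. Choose $0<\delta\le t$ such that $G>0$ on $(t,t+\delta]$. Take $\epsilon=\frac12$ and $J=[-1,0]$. Let $\rr=-\xi$ with probability $\delta$, let $\rr=-1$ with probability $t-\delta/q$, and let $\rr=0$ otherwise.

At $\mu^*$ we have $\Phi=t$ on $[-1,0)$, so $\theta_{\rm yes}=0$. In a NO instance, Lemma~\ref{lem:xi} gives $t+\delta/(4q)\le\Phi(s)\le t+\delta$ for $-\eta<s<0$. So Lemma~\ref{lem:gap} applies with some $\theta_{\rm no}>0$.

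\emph{Case II: $G>0$ on $(0,1)$.} We may assume $\liminf_{t\to0}G(t)/t=0$. Let $t_1,t_2\in(0,\frac12]$ be rational constants to be chosen later. Put $\kappa\coloneqq t_1/4$ and $\epsilon\coloneqq t_1t_2/4$. Choose a random edge $e=(u,v)$ and vectors $f,f',g\in\{0,1\}^q$, whose entries are independent with means $t_1$, $t_2$ and $\frac12$, respectively. Define
\[
Z_1\coloneqq\frac2{t_1}\sum_b\mu_u(b)f_b,\qquad
Z_2\coloneqq\frac1{\kappa t_2}\sum_a\mu_v(a)\,g_{\pi_e(a)}f'_a .
\]
Let $\rr$ be $-Z_1$, $-Z_2$ or $0$, with probabilities $\frac14$, $\frac14$ and $\frac12$. Let $J=[-4/(t_1t_2),1]$.

\emph{YES instances.} At $\mu^*$, the residual is $-4/(t_1t_2)$ with probability $t_2/8$, is $-2/t_1$ with probability $t_1/4$, and is $0$ otherwise. So we can take
\[
\theta_{\rm yes}=\frac2{t_1}\,G\Big(\frac{t_1}4+\frac{t_2}8\Big)+\frac4{t_1t_2}\,G\Big(\frac{t_2}8\Big).
\]
This can be made arbitrarily small. First choose $t_1$ with $G(t_1/4)/t_1$ small. Then choose a much smaller $t_2$ with $G(t_2/8)/(t_1t_2)$ small.

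\emph{NO instances.} Fix $\mu\in\mathcal M$. For vertices $u$ and $v$ on the two sides of the graph put
\[
L_u\coloneqq\{b\mid|\mu_u(b)|>t_1/2\},\qquad L_v\coloneqq\{a\mid|\mu_v(a)|>\kappa t_2\}.
\]
Call an edge \emph{quiet} if, given this edge, each of the events $|Z_1|\ge\frac12$ and $|Z_2|\ge\frac12$ has probability below $\frac1{100}$. We apply Lemma~\ref{lem:anti} to $Z_1$, and to $Z_2$ conditionally on $g$. It shows that a quiet edge $e=(u,v)$ has three properties.
\begin{itemize}
\item[(i)] $0<|L_u|<1/t_1$. Indeed, an empty $L_u$ would give $\sum_{b\notin L_u}\mu_u(b)=1$.
\item[(ii)] $|L_v|<2/t_2$. Otherwise, by the symmetry $g\mapsto1-g$, with probability at least $\frac12$ there would be at least $1/t_2$ labels $a\in L_v$ with $g_{\pi_e(a)}=1$.
\item[(iii)] $L_u\subseteq\pi_e(L_v)$. Otherwise take $b\in L_u\setminus\pi_e(L_v)$. By \eqref{eq:M}, flipping $g_b$ changes the sum $\sum_{a\notin L_v}\mu_v(a)g_{\pi_e(a)}$ by $|\mu_u(b)|>2\kappa$. So this sum would have absolute value at least $\kappa$ with probability at least $\frac12$.
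\end{itemize}
A labeling drawn uniformly from the lists (arbitrarily, if a list is empty) thus satisfies each quiet edge with probability at least $t_1t_2/2=2\epsilon$. So at most half of the edges are quiet, and $\Pr(|\rr|\ge\frac12)\ge\frac1{800}$.

Since also $\Pr(\rr=0)\ge\frac12$, on one of the intervals $(-\frac12,0)$ and $(0,\frac12)$ the function $\Phi$ stays in $[\frac1{1600},\frac{1599}{1600}]$. We can therefore take for $\theta_{\rm no}$ half of the minimum of $G$ on the latter interval. This is positive and does not depend on $t_1,t_2$. Lemma~\ref{lem:gap} completes the proof.
\end{proof}

\section{The case of fixed $p$}\label{sect:fix}

\subsection{A regularity condition and the result}

In this section the scores are assumed to rise steadily in one place and to fall steadily in another.

\begin{assumption}\label{ass:smooth}
There is a constant $c\in(0,1]$ with the following property. For all large $n$ there are disjoint intervals of ranks $I^+$ and $I^-$, each of size at least $cn$, such that $|\alpha_k|\le1/c$ on $I^+$ and
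\[
c\le\pm n(\alpha_{k+1}-\alpha_k)\le1/c\qquad\text{whenever }k,k+1\in I^\pm .
\]
\end{assumption}

We may suppose that $1/c$ is an integer. The intervals can be found by scanning the scores.

If $\varphi\notin\MON$ is continuously differentiable, then $\varphi'$ takes both signs. Indeed, a nonincreasing $\varphi$ would make $G$ convex and hence zero. So Assumption~\ref{ass:smooth} holds for \emph{every continuously differentiable non-monotone score function}. The scores may be $\varphi(k/(n+1))$ or $n\int_{(k-1)/n}^{k/n}\varphi$, up to centering and rounding errors $o(1/n)$.

Call the data \emph{short} if their entries are integers with $n^{o(1)}$ bits.

\begin{theorem}\label{thm:fix}
Let Assumption~\ref{ass:smooth} hold. In (a)--(c), let $p\ge1$ be fixed.
\begin{itemize}
\item[(a)] A minimizer can be found with $O(n^{2p}\log n)$ arithmetic operations, and in time $n^{2p+o(1)}$ for short data.
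\item[(b)] There are short data with $\Omega(n^{2p})$ disjoint open cubes, each containing a point where $F$ is smaller than on the whole boundary of the cube.
\item[(c)] Suppose that a minimizer can be found for short data in time $n^{\kappa+o(1)}$, where $\kappa\ge1$. Then Max-SAT with $N$ variables and polynomially many clauses of arbitrary width can be solved in time $2^{(\kappa/(2p)+o(1))N}$. More generally, this time suffices to minimize over $\{0,1\}^N$ a polynomial of degree $o(N/\log N)$ with integer coefficients of absolute value $2^{o(N)}$.
\item[(d)] Unless $\mathrm{FPT}=\mathrm{W}[1]$, no algorithm finds a minimizer in time $g(p)$ times a polynomial in the input size, for a computable function $g$.
\end{itemize}
\end{theorem}

By contrast, $\varphi\in\MON$ allows time $n^{1+o(1)}$ for fixed $p$ and short data. The epigraph of $F$ is then a polyhedron in $\RR^{p+1}$ defined by inequalities with $n^{o(1)}$ bits each, and one sort provides a separation oracle \cite{CRAH}. The ellipsoid method \cite[Chapter~6]{GLS} calls the oracle $n^{o(1)}$ times.

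\begin{remark}
By (c), an exponent below $2p$, for a single $p$ and a single score function, would solve Max-SAT and CNF-SAT in time $O((2-\delta)^N)$. The constant $\delta>0$ would be the same for every polynomial bound on the number of clauses. We know of no such algorithm. Refutations of the Exponential Time Hypothesis and its strong form, which concern bounded width, were announced in 2026 (see \cite{SH,Witness}), as was a refutation of the 3SUM hypothesis \cite{AVW}. We use none of these hypotheses.

The same speed-up would follow for satisfiability of polynomial-size $\mathrm{ACC}^0$ circuits. The output of such a circuit is a function of the value of an integer polynomial $P$ with polylogarithmic degree and quasipolynomial coefficients, and this representation can be constructed in quasipolynomial time \cite{BT,Williams}. It suffices to minimize $(P-v)^2$ for each accepting value $v$.
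\end{remark}

\subsection{Enumeration of vertices}

Part (a) is a standard sweep, which we include to show that (c) is tight.

\begin{proof}[Proof of Theorem~\ref{thm:fix}(a)]
Since $T_0=0$, the function $F$ is constant in directions orthogonal to all $x_i-x_j$. So we may assume that these vectors span $\RR^p$. Then every cell is a pointed polyhedron, and the minimum is attained at a vertex. Each vertex lies on one of the $O(n^{2p-2})$ lines cut out by $p-1$ independent hyperplanes $H_{ij}$.

Along a line, the ordering of the residuals undergoes $O(n^2)$ adjacent transpositions. Keep the next crossing of each adjacent pair in a heap. A transposition then costs $O(\log n)$ operations, including the update of the slope and intercept of $F$ on the line.
\end{proof}

\subsection{A periodic function with quadratically many periods}

For an integer $Q\ge2$ define
\[
\psi_Q(z)\coloneqq\max\{0,\,1-\dist(z,Q\ZZ)\}.
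\]
This function is even, $Q$-periodic, $1$-Lipschitz and affine between consecutive integers. On $\ZZ$ it is the indicator of divisibility by $Q$. We write $x_+\coloneqq\max\{x,0\}$.

The next lemma reproduces $\psi_Q$ on an interval of length $4K^2$ with a number of residuals linear in $K$. One order statistic is made to bounce about $K$ times through a window of constant residuals, so that the numbers of oscillations multiply. The same effect underlies the composition of sawtooth functions in \cite{Telgarsky}. As we cannot choose the scores, we choose the positions of the constants, by a greedy rule of the kind used in sigma-delta quantization \cite{DD}.

\begin{lemma}\label{lem:term}
Let $S\ge1$ and $Q\ge2$ be integers, and let $K$ be a positive multiple of $Q$. Take any interval of $22SK/c^4$ ranks in $I^+$ and another in $I^-$. With $O(SK)$ arithmetic operations they can be filled with blocks of affine functions of $z\in\RR$ whose total value $V$ satisfies, for a constant $V_0$,
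\begin{align*}
nV(z)-V_0&\ge S\psi_Q(z)-1/c&&\text{for all }z,\\
nV(z)-V_0&\le S\psi_Q(z)+1/c&&\text{for }|z|\le2K^2 .
\end{align*}
\end{lemma}

\begin{proof}
\emph{Step 1: A bouncing order statistic.} Put $\tau(z)\coloneqq\min_{|i|\le K}|z+2iK|$, with $i$ an integer. Then $\psi_Q(\tau(z))=\psi_Q(z)$ for all $z$, and $\tau(z)\le K$ for $|z|\le2K^2$.

Consider a block made of the $4K+2$ functions $\pm z+2iK$, $|i|\le K$, and of constants $0\le b_1\le\dots\le b_J\le K$. Let $u_1\le\dots\le u_{4K+2}$ be the sorted values of the nonconstant functions. They are the numbers $\pm|z+2iK|$, and at most one $|z+2iK|$ is less than $K$. Hence
\[
u_{2K+1}\le0,\qquad u_{2K+2}=\tau,\qquad u_{2K+3}\ge K .
\]
So $\tau$ and the constants always occupy the same ranks $k,\dots,k+J$. Their contribution has slope $\alpha_{k+j}$ in $\tau$ when exactly $j$ constants lie below $\tau$. Up to a constant, the value of the block is therefore
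\begin{equation}\label{eq:block}
\sum_{s=1}^{4K+2}\gamma_su_s(z)+\sum_{j=1}^J(\alpha_{k+j}-\alpha_{k+j-1})(\tau(z)-b_j)_+ ,
\end{equation}
where $(\gamma_s)$ lists the scores of the block with $\alpha_{k+1},\dots,\alpha_{k+J}$ left out. We place one such block in $I^-$, with $J=J^-\coloneqq6SK/c^2$, and one in $I^+$, with $J=J^+\coloneqq J^-/c^2$.

\emph{Step 2: Cancelling the first sum.} The functions $z+2iK$ and $-z+2i'K$ cross at $z=(i'-i)K$. At the crossing, $i+i'+2K$ of the other nonconstant functions are strictly below them, and the rest are strictly above. It follows that
\[
\sum_s\gamma_su_s(z)=\text{const}+\sum_{d=-2K}^{2K}e_d\,|z-dK|,\qquad
e_d\coloneqq\sum_{i'-i=d}(\gamma_{i+i'+2K+2}-\gamma_{i+i'+2K+1}).
\]
Indeed, the two sums have the same jumps of slope and both are even. All $e_d$ are obtained with $O(K)$ operations from prefix sums over the indices of each parity.

For $\lambda\ge0$, the block $\{\lambda(z-dK),-\lambda(z-dK)\}$ on ranks $l,l+1$ has value $(\alpha_{l+1}-\alpha_l)\lambda|z-dK|$. By placing it in $I^+$ or $I^-$ we obtain any real multiple of $|z-dK|$. Thus $4K+1$ such pairs cancel the first sums in \eqref{eq:block} of both large blocks.

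Each interval has to accommodate at most $(4K+2)+J^++2(4K+1)\le22SK/c^4$ functions. We fill the unused ranks with constant blocks. Now $nV(z)$ equals a constant plus $H(\tau(z))$, where
\[
H(\tau)=\sum_{j=1}^{J^+}w_j^+(\tau-b_j^+)_+-\sum_{j=1}^{J^-}w_j^-(\tau-b_j^-)_+ .
\]
The weights $w_j^\pm\in[c,1/c]$ are prescribed. The two nondecreasing sequences $b_j^\pm\in[0,K]$ are still free.

\emph{Step 3: Placing the constants.} Let $g\coloneqq S(\psi_Q-1)$, so that $g(0)=0=H(0)$. For $t=0,\dots,K-1$ in turn, consider the part of $H$ built so far. While $H(t+1)<g(t+1)-1/c$, put the next unused $b_j^+$ at $t$. While $H(t+1)>g(t+1)+1/c$, put the next unused $b_j^-$ at $t$.

Each placement leaves $H$ unchanged on $[0,t]$ and moves $H(t+1)$ by an amount between $c$ and $1/c$. So only one sign is used at stage $t$, and the stage ends with $|H(t+1)-g(t+1)|\le1/c$. The resulting slope on $[t,t+1]$ has absolute value at most $S+2/c\le3S/c$. Consecutive slopes thus differ by at most $6S/c$, and a stage uses at most $6S/c^2$ constants. Hence the supply is sufficient. Put all remaining constants at $K$.

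Both $H$ and $g$ are affine between consecutive integers, so $|H-g|\le1/c$ on $[0,K]$. For $\tau\ge K$, the slope of $H$ is at least $cJ^+-J^-/c=0$. As $g(K)=0$ and $g\le0$, we get $H(\tau)\ge H(K)\ge g(\tau)-1/c$ there. Substituting $\tau=\tau(z)$ proves the lemma.
\end{proof}

\subsection{Sums of periodic functions and the behavior far from the origin}

By Lemma~\ref{lem:blocks} we can add up such constructions as long as the blocks stay apart. For large $\beta$ they run into each other, and with redescending scores this could make $F$ smaller. We prevent it with one more block, called the \emph{wall}.

\begin{theorem}\label{thm:univ}
Let Assumption~\ref{ass:smooth} hold. There is a constant $C$ with the following property. Let
\[
\Psi(\beta)=\sum_{e=1}^mS_e\,\psi_{Q_e}(z_e(\beta)),
\]
where $S_e\ge1$ and $2\le Q_e\le Q$ are integers, and the $z_e$ are affine functions on $\RR^p$ with integer coefficients. Let $1\le M\le\bar z$ be integers such that $|z_e|\le\bar z$ on the cube $[-M,M]^p$. For every
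\[
n\ge Cp^2\big(\sqrt{\bar z}+Q\big)\sum_eS_e
\]
one can construct data $(X,y)$ in time $pn^{1+o(1)}$ such that, for a constant $F_0$,
\begin{itemize}
\item[(i)] $|nF-F_0-\Psi|\le2m/c$ on the cube;
\item[(ii)] $nF-F_0\ge\Psi-2m/c$ at every global minimizer of $F$.
\end{itemize}
For fixed $p$, a positive multiple of $(X,y)$ is short.
\end{theorem}

\begin{proof}
Put $\bar T\coloneqq\max_kT_k=O(n)$ and $R\coloneqq32pM\lceil1+\bar T\rceil$.

\emph{The small blocks.} Apply Lemma~\ref{lem:term} to each term, on disjoint intervals of ranks. Take $z=z_e(\beta)$, and for $K$ take the least multiple of $Q_e$ which is at least $\sqrt{\bar z}$. This uses $n_0=O\big((\sqrt{\bar z}+Q)\sum_eS_e\big)$ ranks in total. Round the coefficients of these functions to $O(\log n)$ binary places, so that their total value changes by at most $1/n$ for $\|\beta\|_\infty\le R$.

Put $W\coloneqq\lfloor cn/(16p)\rfloor$ and $U\coloneqq2pW\le cn/8$. If $C$ is large enough, then
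\begin{equation}\label{eq:room}
n_0\le cn/8\qquad\text{and}\qquad cW^2/n\ge16n_0/c .
\end{equation}
Let $k_0$ be a middle rank of $I^+$. All ranks within $U+n_0$ of $k_0$ belong to $I^+$. Reserve the ranks $k_0-U+1,\dots,k_0+U$ for the wall; there is room for the blocks above outside them. Give every remaining rank its own block with the zero function. All blocks other than the wall are called small. Let $B\ge1$ be an integer bound on the absolute values of their functions for $\|\beta\|_\infty\le R$, and put $\Lambda\coloneqq nB$.

\emph{The wall.} For $1\le u\le U$ and $1\le l\le2p$ define
\[
\theta_u\coloneqq\alpha_{k_0+u}-\alpha_{k_0+1-u},\qquad\Theta_l\coloneqq\sum_{u=(l-1)W+1}^{lW}\theta_u .
\]
The $\theta_u$ increase and $\theta_u\ge(2u-1)c/n$. By \eqref{eq:room}, $16n_0/c\le\Theta_1\le\dots\le\Theta_{2p}$. The wall consists of $W$ copies of each of the functions $\pm v_1,\dots,\pm v_{2p}$, where
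\[
v_l(\beta)\coloneqq\Lambda\Big(\frac{2lM}{\Theta_1}+(-1)^l\,\frac{\beta_{\lceil l/2\rceil}}{\Theta_l}\Big).
\]
Its value is $\sum_l\Theta_l|v|_{(l)}$, where $|v|_{(l)}$ are the sorted absolute values. By the rearrangement inequality this is at least $\sum_l\Theta_lv_l$, which does not depend on $\beta$. On the cube we have $0\le v_1\le\dots\le v_{2p}$, so equality holds there.

\emph{The region $\|\beta\|_\infty\le R$.} Here $|v_l|\le\Gamma\coloneqq2\Lambda R/\Theta_1$. Shift the $i$th block above the wall by $\Gamma+(2i-1)B$, and the $i$th block below it by $-\Gamma-(2i-1)B$. This defines the data. Lemma~\ref{lem:blocks} applies in the whole region. Since $m/c+1\le2m/c$, Lemma~\ref{lem:term} gives (i), and it gives the inequality in (ii) throughout the region. It remains to show that no minimizer lies outside.

\emph{The region $\|\beta\|_\infty>R$.} Put $\widetilde T_u\coloneqq T_{k_0+u}+T_{k_0-u}$. Then $\widetilde T_{u-1}-\widetilde T_u=\theta_u>0$ for $1\le u\le U$. For $0<s<\Gamma$ let $u(s)\coloneqq W\cdot\#\{l\mid|v_l|\le s\}$. For almost all such $s$, exactly $U\pm u(s)$ residuals of the wall are at most $\pm s$.

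At the origin, $k_0-U$ of the other residuals are at most $-\Gamma$ and the rest are at least $\Gamma$. At most $n_0$ of them depend on $\beta$. Hence $\nu(\pm s)$ differs from $k_0\pm u(s)$ by at most $n_0$. As $|T_{k-1}-T_k|=|\alpha_k|\le1/c$ on $I^+$,
\[
T_{\nu(s)}+T_{\nu(-s)}\ge\widetilde T_{u(s)}-2n_0/c .
\]
Each coordinate of $\beta$ enters the functions $v_l$ with both signs, so some $v_l$ is at least $\Lambda R/\Theta_{2p}$. For $s$ below this number, which is less than $\Gamma$, we have $u(s)\le U-W$ and thus $\widetilde T_{u(s)}\ge\widetilde T_U+\Theta_{2p}$. For the other $s$ we have $\widetilde T_{u(s)}\ge\widetilde T_U$. The integrand in \eqref{eq:int} is nonnegative, so
\[
F(\beta)\ge\Gamma\widetilde T_U+\Lambda R-2\Gamma n_0/c\ge\Gamma\widetilde T_U+\tfrac34\Lambda R .
\]
At the origin, on the other hand, $\nu(\pm s)=k_0\pm U$ for $4pM\Lambda/\Theta_1<s<\Gamma$. The range of the residuals extends beyond $[-\Gamma,\Gamma]$ by a total length of at most $2nB=2\Lambda$. Since $\Theta_1\ge1$,
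\[
F(0)\le\Gamma\widetilde T_U+\bar T(8pM\Lambda+2\Lambda)\le\Gamma\widetilde T_U+\tfrac12\Lambda R<F(\beta).
\]
This proves (ii).

\emph{Bit sizes.} We have $M\le\bar z\le n^2$, and the coefficients of the $z_e$ are bounded by $\bar z$. By Assumption~\ref{ass:scores}(c), all numbers in the construction have $n^{o(1)}$ bits. The denominators of the data come only from the rounding and from $\Theta_1,\dots,\Theta_{2p}$. For fixed $p$ they can be cleared by a factor with $n^{o(1)}$ bits, which does not affect the minimizers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fix}(b)]
Note that $\psi_2(2x-1)=2\dist(x,\ZZ)$. Apply Theorem~\ref{thm:univ} to $\Psi=(5p/c)\sum_j\psi_2(2\beta_j-1)$ with $\bar z=2M+1$. We can take $M=\Omega(n^2)$. At each integer point in the interior of $[-M,M]^p$ we have $nF-F_0\le2p/c$. On the boundary of the unit cube centered at that point we have $nF-F_0\ge3p/c$.
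\end{proof}

\subsection{Encoding of discrete problems}

We store many discrete variables in one regression coefficient as its residues modulo different primes. This encoding goes back to Stockmeyer and Meyer \cite{SM}.

\begin{lemma}\label{lem:crt}
Let $q_1,\dots,q_\ell$ be distinct primes, and let $q_i$ be assigned to a coordinate $j(i)\in\{1,\dots,p\}$. Suppose that the primes assigned to any one coordinate have product at most $M$. Let $A\ge\max\{p,2\}$ be an integer, and let $P(\xi)$, $\xi\in\prod_i\ZZ_{q_i}$, be a sum of at most $A$ tabulated terms with values in $\{0,\dots,A\}$. Suppose that each term depends only on the $\xi_i$ with $i$ in a nonempty set $\sigma$ such that $Q_\sigma\coloneqq\prod_{i\in\sigma}q_i\le A$.

Then in time $pn^{1+o(1)}$ one can construct data with $p$ regressors and $n=A^{O(1)}\sqrt M$ observations such that any minimizer of $F$ yields a minimizer of $P$. The data are short if $p$ is fixed.
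\end{lemma}

\begin{proof}
For $\beta\in\ZZ^p$ put $\xi_i(\beta)\coloneqq\beta_{j(i)}\bmod q_i$. By the Chinese remainder theorem, every $\xi$ arises from an integer point of $[0,M]^p$. For a term with index set $\sigma$ let
\[
z_\sigma(\beta)\coloneqq\sum_{i\in\sigma}(Q_\sigma/q_i)\,\beta_{j(i)} .
\]
For $i\in\sigma$, only the $i$th summand survives modulo $q_i$, and its coefficient is invertible. So $z_\sigma\bmod Q_\sigma$ determines the value of the term. On $\ZZ^p$, the term therefore equals $\sum_{b=0}^{Q_\sigma-1}P_{b}\,\psi_{Q_\sigma}(z_\sigma-b)$ with suitable $P_b\in\{0,\dots,A\}$.

Let $\Psi_0$ be the sum of these expressions over all terms. It has at most $A^2$ summands, and the coefficients of each $z_\sigma$ add up to at most $A^2$. Hence $\Psi_0$ is $A^5$-Lipschitz in the maximum norm. Denoting by $[\beta]$ a nearest integer point, we get
\[
\Psi_1(\beta)\coloneqq\Psi_0(\beta)+A^5\sum_{j=1}^p\psi_2(2\beta_j-1)\ \ge\ P(\xi([\beta]))
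\]
for all $\beta\in\RR^p$, with equality on $\ZZ^p$.

Apply Theorem~\ref{thm:univ} to $\Psi=(9A^2/c)\Psi_1$, omitting summands with zero weight. Here $m\le2A^2$, and we can take $\bar z=3A^2M$. Let $\widehat\beta$ minimize $F$, and let $\beta^\circ$ be an integer point of the cube which encodes a minimizer of $P$. By (ii) and (i),
\[
\Psi(\widehat\beta)\le nF(\widehat\beta)-F_0+2m/c\le nF(\beta^\circ)-F_0+2m/c\le\Psi(\beta^\circ)+8A^2/c .
\]
Thus $P(\xi([\widehat\beta]))\le\min P+\frac89$. As $P$ is integer-valued, $\xi([\widehat\beta])$ is optimal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fix}(c)]
\emph{Polynomials.} Let the degree be $d=o(N/\log N)$. Split the $N$ variables into $\ell=\lceil N/s\rceil$ packets of size at most $s\coloneqq\lceil2\log_2N\rceil$. For large $N$, the prime number theorem lets us give each packet its own prime between $2^s$ and $2^{s+1}$. The variables of a packet are read from the lowest bits of the residue, and every assignment arises in this way. Distribute the primes evenly among the $p$ coordinates. Then we can take
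\[
M=2^{(s+1)\lceil\ell/p\rceil}=2^{N/p+o(N)} .
\]
There are at most $(N+1)^d=2^{o(N)}$ monomials. Each involves at most $d$ packets, so $Q_\sigma\le2^{(s+1)d}=2^{o(N)}$. Drop the constant monomial and make the other terms nonnegative by adding constants. Lemma~\ref{lem:crt} applies with $A=2^{o(N)}$ and gives $n=2^{N/(2p)+o(N)}$. The total time is $n^{\kappa+o(1)}=2^{(\kappa/(2p)+o(1))N}$.

\emph{Max-SAT.} We use the Chebyshev approximation of a disjunction \cite{NS}. Let there be $m=N^{O(1)}$ clauses, none containing a variable twice. The number $s_i\in\{0,\dots,N\}$ of true literals in clause $i$ is an affine function of the variables. With $\mathrm{Ch}_d$ the Chebyshev polynomial of degree $d$, put
\[
P\coloneqq N^d\sum_{i=1}^m\mathrm{Ch}_d\Big(\frac{N+1-s_i}{N}\Big).
\]
A satisfied clause contributes a number in $[-1,1]$ to the sum. A violated clause contributes $\mathrm{Ch}_d(1+1/N)\ge\frac12(1+\sqrt{2/N})^d$, which exceeds $2m$ for some $d=O(\sqrt N\log N)$. So a minimizer of $P$ violates the least possible number of clauses. The polynomial $P$ has degree at most $d$ and integer coefficients of absolute value $2^{o(N)}$, and it can be expanded in time $2^{o(N)}$.
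\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fix}(d)]
Deciding whether a graph on $N$ vertices has a clique of size $p\le N$ is $\mathrm W[1]$-hard \cite{DF}. Assign to each coordinate one prime, between $N$ and $N^{O(1)}$, so that the primes are distinct. For each pair of coordinates take a term which is $0$ if the two residues are the numbers of adjacent vertices, and $1$ otherwise. The minimum of the sum is $0$ exactly when the clique exists. Lemma~\ref{lem:crt} produces data with $p$ regressors in polynomial time.
\end{proof}

\section{Concluding remarks and challenges}

Unless $\mathrm P=\mathrm{NP}$, the polynomiality theorem of \cite{CRAH} extends to no non-monotone score function, however small its departure from monotonicity. Outside \MON, the single number $h$ decides whether a constant-factor approximation is possible. For smooth non-monotone scores and fixed $p$, the number of cells of the arrangement gives the right exponent of the running time, in the conditional sense of Theorem~\ref{thm:fix}(c).

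These are worst-case results about the global minimizer. They do not conflict with the guarantees of \cite{Tu}, which concern a stationary point under a stochastic model.

Two questions remain open. The first is the best approximation factor for a given $\varphi\in\POS$; our constants $\varrho_1$ and $\varrho_2$ do not match. The second is the exponent for non-monotone scores which violate Assumption~\ref{ass:smooth}. It can be smaller than $2p$. If the scores change only at a fixed number $m$ of ranks, one can guess the observations holding those ranks, after which only $mn$ hyperplanes matter. This gives time $n^{p+m+O(1)}$.

\end{document}
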